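# The Cost of Weight Sharing in Zero-Error Single Hidden Layer Networks: Matching Bounds for Separated, Grid and Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** If all hidden Heaviside neurons of a network share one weight vector, $N-1$ of them are needed to map $N$ samples with arbitrary labels. This article determines, up to constant factors, what is gained by sharing $K$ vectors when the labels have $B$ bits. The order $NB/(B+\log K)$ is necessary for every input set, with Heaviside, ReLU or logistic neurons. It is attained with exact outputs by Heaviside or ReLU neurons, using vectors chosen without seeing the data, in three settings:

- inputs whose ratio of largest to smallest distance is at most $N^{1-\gamma}$, for fixed $\gamma>0$ and $K\le N$;
- all $N$-point subsets of the grid $\{0,\dots,q-1\}^D$ at once, for prime $K\ge D^2$ and $N\ge qK^2$;
- independent random inputs of moderate dimension with bounded planar densities, for $K\le N^D$.

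The first and third statements hold with high probability. If $K\le N^{1/3}$, the whole hidden weight matrix can be frozen in advance. The method also covers unrestricted weights. For Gaussian inputs in any dimension $D\ge2$, with high probability as $N/D\to\infty$, realizing all binary labelings takes $\Theta(N/(D\log(N/D)))$ Heaviside neurons. For such inputs, this closes the logarithmic gap between Baum's construction and the counting bound.

**Keywords:** zero-error training; weight sharing; least upper bound; finite precision; storage capacity; single hidden layer

## 1. Introduction

A basic question about a neural network is how large it must be to reproduce a training set. A related question is how much of it has to be trained.

Kacur [1] addressed both questions for single hidden layer feed forward networks (SLFN) and finite precision data. In his construction, all $N-1$ hidden neurons share one weight vector, which is determined by the data format. Only the biases and output weights depend on the samples. For Heaviside neurons with one shared vector, $N-1$ cannot be improved, because the labels may alternate along that vector.

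This leaves open how the number of neurons depends on the amount of sharing, and whether weights fixed in advance can ever give $o(N)$ neurons. For real labels, a dimension count rules this out. Labels stored in a computer have finitely many bits, however, so that count does not apply.

This article shows that $K$ shared vectors reduce the number of neurons for $B$-bit labels to the order $NB/(B+\log K)$, and no further. The upper bound holds for the separated, grid and random inputs specified in Theorem 1, and for every labeling. Theorem 3 treats the opposite extreme, with no sharing, for Gaussian inputs.

The main difficulty is the worst-case labeling. Two neurons select a run of samples that are consecutive along their weight vector, but a labeling need not be constant on any long run. The construction therefore does not cover the labels directly. It follows a sequence of random targets with independent coordinates, in which long useful runs are plentiful. The last target is the prescribed labeling.

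## 2. Related Work

### 2.1. Representation Bounds for Single Hidden Layer Networks

The bound $N-1$ for threshold neurons was proved in [2], and about $N/2$ sigmoidal neurons suffice by [3]. For inputs in general position, Baum [4] realized every dichotomy with $\lceil N/D\rceil$ threshold neurons. The order $N/D$ was extended to real labels for ReLU in [5], and for smooth activations and generic inputs in [6]. This order cannot be improved if all sets in general position must be handled [7].

### 2.2. Storage Capacity

Counting shows that $n$ hidden threshold neurons store $O(Dn\log n)$ binary labels [8,9]. This order is attained on specially constructed input sets [10]; see [11] for deeper networks. For random inputs, replica calculations predict the smaller order $Dn\sqrt{\log n}$ for the committee machine, whose output weights are fixed and equal [12]. To our knowledge, the counting bound has not previously been shown to be attained by an SLFN on Gaussian inputs.

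### 2.3. Fixed Weights and More Hidden Layers

An extreme learning machine fixes the entire hidden layer and uses $N$ neurons [13]. Networks with random weights and learned biases are universal approximators [14]. The VC dimension of depth-two sigmoid circuits with programmable biases is bounded in [15]. Deeper networks with trained weights can memorize separated data with far fewer neurons [16–18], but these results do not apply to one hidden layer.

### 2.4. Techniques Used

Selecting samples by thin slabs is due to Baum [4]. Saving a logarithmic factor through blocks of logarithmic size goes back to Lupanov [19]. The grid codebook below combines the positional weights of [1] with the Reed–Solomon idea of evaluating a polynomial modulo a prime. The comparison of planted and product distributions is familiar from random constraint satisfaction [20]. Appendix B adapts the second moment calculation for the symmetric perceptron [21]. The lower bound is a standard application of Warren's theorem [22], with the exponential substitution of [23]. The new ingredient is the transport argument of Sections 3.2, 3.3 and 3.5.

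## 3. Construction Method and Bounds on Single Hidden Layer Networks

Let $X\subset\mathbb R^D$ consist of $N\ge2$ points. An SLFN with $n$ hidden neurons computes

$$F(x)=c_0+\sum_{i=1}^n c_i f(u_i^{\mathrm T}x+b_i).$$

A *codebook* is a list $W=(w_1,\dots,w_K)$ of $K\ge2$ vectors. The network *uses* $W$ if every $u_i$ belongs to $W$. A *$B$-bit labeling* is a map $y:X\to\{0,\dots,2^B-1\}$, where $B\ge1$. The symbol $\log$ denotes the base 2 logarithm.

**Theorem 1.** *Fix $0<\gamma\le1$ and consider any of the following settings.*

**(a)** *The largest distance in $X$ is at most $N^{1-\gamma}$ times the smallest. The codebook consists of $K\le N$ independent standard Gaussian vectors. Put $\Lambda=\log K$.*

**(b)** *$X$ is any subset of $\{0,\dots,q-1\}^D$, the number $K\ge D^2$ is prime, and $N\ge qK^2$. The codebook is*

$$w_j(i)=q^D\,(j^{\,i-1}\bmod K)+q^{\,i-1},\qquad 1\le j\le K,\quad 1\le i\le D. \tag{1}$$

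*Put $\Lambda=\log K$ and $\gamma=1$.*

**(c)** *$D\ge2$ and the inputs are independent random points of the unit ball. The orthogonal projection of each input onto each plane has density at most $A$, where $AD^6\le N^{1-\gamma}$. The codebook consists of any number $K\ge 2$ of standard Gaussian vectors, independent of each other and of $X$. Put $\Lambda=\min\{\log K,\ D\log N\}$.*

*Then, always in (b) and with probability $1-O_\gamma(N^{-\gamma/4})$ in (a) and (c), the following holds. For every $B$, every $B$-bit labeling is realized exactly by a network that uses $W$ and has at most*

$$C_\gamma\,\frac{NB}{B+\Lambda}$$

*hidden neurons. The activation may be Heaviside or ReLU. A randomized algorithm finds the network with an expected number of arithmetic operations and random draws that is polynomial in $N,D,K,B$.*

*If $K\le N^{1/3}$, every codeword can be given the same number of neurons, fixed in advance. Then only the biases and output weights depend on the data.*

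**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $X$ and $W$ be arbitrary, and let $f$ be the Heaviside, ReLU or logistic function. If every $B$-bit labeling is reproduced with all errors below $1/2$ by a network with $n$ hidden neurons that uses $W$, then*

$$n\ge c\,\frac{NB}{B+\log K}.$$

*For Heaviside neurons with unrestricted weights and $N\ge2D$, the same bound holds with $D\log(N/D)$ in place of $\log K$.*

**Theorem 3.** *Let $X$ consist of $N$ independent standard Gaussian vectors in $\mathbb R^D$, $D\ge2$. With probability tending to one as $N/D\to\infty$, uniformly in $D$, the following holds for every $B$. The least number of hidden Heaviside neurons with unrestricted weights that suffices to realize every $B$-bit labeling exactly is*

$$\Theta\!\left(\frac{NB}{B+D\log(N/D)}\right),$$

*with absolute implied constants.*

Theorem 1 is proved in Sections 3.1–3.4, Theorem 3 in Section 3.5, and Theorem 2 in Appendix C.

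### 3.1. Constructional Proof: Preliminaries

Suppose that each map $x\mapsto w_j^{\mathrm T}x$ is injective on $X$, so that it orders the samples. A *$j$-interval* is a set of samples that are consecutive in this order. A single sample is a $j$-interval for every $j$.

**Definition 1.** *Let $s\ge4$ be an integer with $2^s\le K$. The codebook is $s$-dispersed on $X$ if all its projections are injective on $X$ and there are partitions $\mathcal P_1,\dots,\mathcal P_K$ of $X$ with two properties.*

1. *$\mathcal P_j$ consists of at most $3N/s$ $j$-intervals, each with at most $s$ points.*
2. *Let $\Omega(x,j,j')$ count the points $z\ne x$ that share a part with $x$ in both $\mathcal P_j$ and $\mathcal P_{j'}$. Then*

$$\frac1{NK^2}\sum_{x\in X}\sum_{j,j'=1}^K\Big(\min\{2^s,\ s^{2\Omega(x,j,j')}\}-1\Big)\le\frac1{s^2}. \tag{2}$$

Condition (2) says that a sample usually has different neighbors in different orders.

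**Lemma 1.** *In each setting of Theorem 1, put $s=\lfloor\gamma\Lambda/16\rfloor$. If $s\ge4$, the codebook is $s$-dispersed on $X$, with the probability stated in the theorem.*

The proof is given in Appendix A.

### 3.2. Schedule of Random Targets

Fix $y\in\{0,1\}^X$ and an integer $s\ge4$. Put $\delta_0=2^{-\lceil\log s\rceil}$. For $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots,1\}$, let $\Pi_\delta$ be the law of a vector $v\in\mathbb Z^X$ with independent coordinates

$$v_x=\begin{cases}y_x/\delta&\text{with probability }\delta,\\ 0&\text{otherwise.}\end{cases}$$

A sample from $\Pi_{\delta_0}$ has at most $N/s$ nonzero coordinates on average. The law $\Pi_1$ is concentrated at $y$.

For $\delta\le1/2$, put $g=1/(2\delta)$. The passage from $\Pi_\delta$ to $\Pi_{2\delta}$ consists of two *phases*, each of duration $\delta$. During a phase, the law is the product $\pi_t=\bigotimes_x\mu_{x,t}$, where

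$$\mu_{x,t}=\mu_{x,0}+t\big([a'_x]-[a_x]\big),\qquad 0\le t\le\delta, \tag{3}$$

and $[a]$ denotes the unit mass at $a$. The values $a_x\to a'_x$ are as follows.

| Phase | $y_x=0$ | $y_x=1$ | $a'_x-a_x$ |
|---|---|---|---|
| first | $0\to g$ | $0\to g$ | $+g$ |
| second | $g\to0$ | $2g\to g$ | $-g$ |

After both phases, a coordinate with $y_x=0$ equals zero. A coordinate with $y_x=1$ equals $g$ with probability $2\delta$, and zero otherwise. This is the law $\Pi_{2\delta}$.

The essential feature is that the shift $a'_x-a_x$ does not depend on $x$. Hence one interval can move samples of both labels together.

In both phases,

$$\mu_{x,t}(a_x),\ \mu_{x,t}(a'_x)\ \ge\ \rho(t):=\min\{t,\delta-t\}. \tag{4}$$

There are $2\lceil\log s\rceil$ phases, their total duration is less than 2, and

$$\sum_{\text{phases}}\int_0^\delta\log\frac1{\rho(t)}\,dt\le2\sum_{i\ge1}2^{-i}\log(2e\cdot2^i)<9. \tag{5}$$

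A *point move* changes one coordinate of $v$. The schedule can always be advanced from $t$ to $t+\tau\le\delta$ by a *direct step*: each coordinate equal to $a_x$ is changed to $a'_x$, independently, with probability $\tau/\mu_{x,t}(a_x)$. This takes $N\tau$ point moves on average.

Direct steps will be used for the first and last $s^{-2}$ time units of each phase. These two periods do not overlap, because $\delta>1/(2s)\ge2s^{-2}$.

### 3.3. Training Process

**Lemma 2.** *Let the codebook be $s$-dispersed on $X$. Then every $y\in\{0,1\}^X$ is a linear combination of at most $79N/s$ indicators of intervals. If $K\le N^{1/3}$, there is a representation with $O(N/(Ks))$ intervals from each order.*

**Proof.** A vector $v$ is drawn from $\Pi_{\delta_0}$ and then moved along the schedule until it equals $y$. It remains to define the moves for $s^{-2}\le t\le\delta-s^{-2}$ in each phase.

*Step 1: notation.* Write $\rho=\rho(t)$ and $\ell=\lfloor s/\log(1/\rho)\rfloor$. Since $s^{-2}\le\rho\le1/4$ and $2\log s\le s$,

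$$1\le\ell\le s,\qquad \rho^{-\ell}\le2^s,\qquad \ell\ge\frac{s}{2\log(1/\rho)}.$$

Cut each part of $\mathcal P_j$ into runs of $\ell$ consecutive points and at most one shorter run. The resulting partition $\mathcal P_j(t)$ satisfies

$$|\mathcal P_j(t)|\le\frac N\ell+\frac{3N}s\le\frac{8N}s\log\frac1\rho. \tag{6}$$

Define

$$\alpha_x(v)=\frac{\mathbf 1[v_x=a_x]}{\mu_{x,t}(a_x)},\qquad \beta_x(v)=\frac{\mathbf 1[v_x=a'_x]}{\mu_{x,t}(a'_x)}.$$

Under $\pi_t$, both have mean one, and by (4) both are at most $1/\rho$. If $I$ is the part of $\mathcal P_j(t)$ containing $x$, and $<$ is the $j$-th order, put

$$U_{x,j}=\prod_{z\in I,\ z<x}\beta_z\prod_{z\in I,\ z>x}\alpha_z,\qquad U_x=\frac1K\sum_{j=1}^KU_{x,j}.$$

These variables have mean one and do not depend on $v_x$.

*Step 2: the moves.* Run a continuous-time Markov chain with the following transitions, where $r^+=\max\{r,0\}$.

- For each $j$ and each $I\in\mathcal P_j(t)$, change $a_x$ to $a'_x$ at all $x\in I$ together, at rate $K^{-1}\prod_{x\in I}\alpha_x$. This *interval move* adds $\pm g\mathbf 1_I$ to $v$.
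- For each $x$, change $a_x$ to $a'_x$ at rate $(1-U_x)^+\alpha_x$.
- For each $x$, change $a'_x$ to $a_x$ at rate $(U_x-1)^+\beta_x$.

The state space is the support of $\pi_t$, which is finite and constant during this period. The rates are bounded and piecewise continuous in $t$.

*Step 3: the chain has law $\pi_t$.* Under $\pi_t$, the move belonging to $I$ produces the net probability flow

$$K^{-1}\pi_t(v)\Big(\prod_{x\in I}\beta_x-\prod_{x\in I}\alpha_x\Big)$$

into the state $v$. Telescoping gives

$$\prod_{x\in I}\beta_x-\prod_{x\in I}\alpha_x=\sum_{x\in I}(\beta_x-\alpha_x)U_{x,j}.$$

Thus all interval moves together produce the flow $\pi_t(v)\sum_xU_x(\beta_x-\alpha_x)$. Since $U_x$ does not depend on $v_x$, the point moves produce the flow $\pi_t(v)\sum_x(1-U_x)(\beta_x-\alpha_x)$. By (3), the sum of the two flows is

$$\pi_t(v)\sum_x(\beta_x-\alpha_x)=\frac d{dt}\pi_t(v).$$

So $\pi_t$ solves the forward equation, whose solution is unique. The process therefore follows the schedule exactly and ends at $y$ almost surely.

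*Step 4: number of moves.* Let $n_j$ count the interval moves in order $j$. Their expected rate is $|\mathcal P_j(t)|/K$. By (5) and (6),

$$\mathbb E\,n_j\le\frac{72N}{Ks}. \tag{7}$$

The expected rate of point moves is $\sum_x\mathbb E|U_x-1|$. Suppose that the products $U_{x,j}$ and $U_{x,j'}$ involve $k$ common coordinates. Then $k\le\min\{\ell,\Omega(x,j,j')\}$, and independence of the coordinates gives

$$\mathbb E\,U_{x,j}U_{x,j'}\le\rho^{-k}\le\min\{2^s,\ s^{2\Omega(x,j,j')}\}.$$

By (2), $\sum_x\operatorname{Var}U_x\le N/s^2$. The Cauchy–Schwarz inequality bounds the expected rate of point moves by $N/s$.

Let $n_0$ count all point moves, including the direct steps and the nonzero coordinates of the initial vector. Then

$$\mathbb E\,n_0\le\frac Ns+\frac{2N}s+\frac{4N\lceil\log s\rceil}{s^2}\le\frac{7N}s. \tag{8}$$

Every move adds a multiple of the indicator of an interval, and the moves sum to $y$. Hence (7) and (8) prove the first claim.

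*Step 5: balance.* The rate of interval moves in order $j$ is

$$\lambda_j(t)=K^{-1}\sum_{I\in\mathcal P_j(t)}\prod_{x\in I}\alpha_x.$$

Its summands are independent under $\pi_t$, so $\operatorname{Var}\lambda_j(t)\le N2^s/K^2\le N/K$.

Let $J_j$ be the integral of $\lambda_j$ over the whole process. The duration is less than 2, so $\operatorname{Var}J_j\le4N/K$. The martingale identity for counting processes gives $\mathbb E(n_j-J_j)^2=\mathbb EJ_j\le2N/K$. Thus $\operatorname{Var}n_j\le12N/K$, and

$$\mathbb E\max_{j\ge1}n_j\le\frac{72N}{Ks}+\sqrt{12N}.$$

If $K\le N^{1/3}$, then $s\le\log N$, and the right side is $O(N/(Ks))$. Therefore

$$\mathbb E\Big(n_0+K\max_{j\ge1}n_j\Big)=O(N/s).$$

Take an outcome that meets this bound and distribute its point moves evenly among the $K$ orders. □

### 3.4. Hidden Biases and Output Weights

The indicator of a $j$-interval is the difference of two step functions of $w_j^{\mathrm T}x$. Each step is one Heaviside neuron. If $[\theta,\theta']$ lies in a gap between projected samples, the step is also given on $X$ by

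$$\frac{\operatorname{ReLU}(w_j^{\mathrm T}x-\theta)-\operatorname{ReLU}(w_j^{\mathrm T}x-\theta')}{\theta'-\theta}.$$

An interval therefore costs at most four neurons.

Let $s$ be as in Lemma 1. The projections are injective in (b), and almost surely injective in (a) and (c).

If $s<4$ or $B>s$, write the labeling as a combination of $N$ single points, distributed evenly among the orders. In this case $N=O_\gamma(NB/(B+\Lambda))$.

Otherwise, apply Lemmas 1 and 2 to each of the $B$ binary digits of the labeling. This gives $O(NB/s)=O_\gamma(NB/(B+\Lambda))$ neurons. For $K\le N^{1/3}$, use the balanced representation and give the unused neurons zero output weights.

It remains to bound the running time. The partitions in Appendix A are obtained by sorting. The total rate of the chain is at most $2Ns^22^s\le2Ns^2K$, and all rates can be evaluated in polynomial time. The chain can thus be simulated by thinning a Poisson process of this rate. By Markov's inequality, a run stays within twice the expected bound with probability at least $1/2$. Unsuccessful runs are repeated. This proves Theorem 1. □

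### 3.5. Unrestricted Weights and Gaussian Inputs

The lower bound in Theorem 3 is part of Theorem 2. For the upper bound, put $u=N/D$ and assume that $u$ is large. It is enough to realize every binary labeling with $O(u/\log u)$ neurons. A $B$-bit labeling is then treated digit by digit or point by point, whichever is cheaper.

**The case $D\le N^{1/8}$.** With probability tending to one, all inputs have norm at most $R=\sqrt D+4\sqrt{\ln N}$. Condition on this event and divide the inputs by $R$. They remain independent, and their planar densities are $O(D+\log N)$. Theorem 1(c) applies with $\gamma=1/10$ and $K=N^D$.

**The case $D>N^{1/8}$.** Here the useful intervals can be so long that they overlap heavily. The same schedule is followed, but in discrete steps. Put $s=\lceil\log u\rceil$. For each power of two $\chi\in[2,4s^2]$, put

$$p=p(\chi)=\frac{\log u}{120\,u\log(2\chi)}.$$

Choose $h$ so that $[-h,h]$ has standard Gaussian measure $p$. For a uniformly random unit vector $w$, define

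$$S_w=\{x\in X:|w^{\mathrm T}x|\le h\},\qquad \xi_x(w)=\mathbf 1_{S_w}(x)-p.$$

Let $G(w)$ be the indicator of the event $|S_w|\le2pN$. Put

$$m=\mathbb E_wG(w),\qquad V=\sum_{\emptyset\ne T\subseteq X}\chi^{|T|}\Big(\mathbb E_w\,G(w)\prod_{x\in T}\xi_x(w)\Big)^2. \tag{9}$$

**Lemma 3.** *With probability tending to one as $u\to\infty$, uniformly for $D>N^{1/8}$, the inequalities $m\ge1/2$ and $V\le D^2/N$ hold for all these values of $\chi$.*

The proof is given in Appendix B. The event in Lemma 3 does not involve the labels. Fix an $X$ in general position for which it holds, and fix any $y\in\{0,1\}^X$.

*Step 1: a cost function.* A *slab* is the intersection of $X$ with the region between two parallel hyperplanes. For an integer $k$, let $\omega(k)$ be the least number of terms $\pm2^i$, $i\ge0$, with sum $k$. For $v\in\mathbb Z^X$, define

$$\operatorname{cost}(v)=\min\Big\{k+\frac1D\sum_x\omega(e_x)\ :\ v=\sum_{i=1}^kg_i\mathbf 1_{S_i}+e\Big\},$$

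where the $S_i$ are slabs and the $g_i$ are integers with $|g_i|\le s$.

Within a phase, $g\le s$ and all coordinates lie in $\{0,g,2g\}$. Adding $\pm g\mathbf 1_S$ for a slab $S$ changes the cost by at most one. Changing one coordinate changes it by at most $1/D$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}_{\pi_t}(\operatorname{cost})\le N/D^2. \tag{10}$$

Write $\phi(t)=\mathbb E_{\pi_t}\operatorname{cost}$.

*Step 2: advancing by one slab.* Let $s^{-2}\le t\le\delta-s^{-2}$. Let $\chi$ be the least power of two with $\chi\ge2/\rho(t)$, and let $p=p(\chi)$. For large $u$, we have $p\le\rho(t)/2$. We show that

$$\phi(t+p)\le\phi(t)+5. \tag{11}$$

Draw independent coordinates from the laws

$$\frac{\mu_{x,t}-p[a_x]}{1-p}=\frac{\mu_{x,t+p}-p[a'_x]}{1-p}.$$

Overwrite the coordinates in $S_w$ by $a_x$ to obtain $v$, and by $a'_x$ to obtain $v'$. Then $v'-v=\pm g\mathbf 1_{S_w}$, so $\operatorname{cost}(v')\le\operatorname{cost}(v)+1$.

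Given $w$, the density of $v$ with respect to $\pi_t$ is

$$R_w=\prod_x\Big(1+\xi_x(w)\,\frac{\alpha_x-1}{1-p}\Big),$$

with $\alpha_x$ as in Section 3.3. Under $\pi_t$, the variables $(\alpha_x-1)/(1-p)$ are independent and centered, with variances at most $2/\rho(t)\le\chi$. Expanding the product shows that $\bar R=\mathbb E_wG(w)R_w$ has mean $m$ and variance at most $V$. By (10) and Lemma 3,

$$\big|\mathbb E[G(w)\operatorname{cost}(v)]-m\phi(t)\big|=\big|\operatorname{Cov}_{\pi_t}(\bar R,\operatorname{cost})\big|\le1.$$

Since $\mu_{x,t+p}(a'_x)\ge\rho(t)$, the same argument gives

$$\big|\mathbb E[G(w)\operatorname{cost}(v')]-m\phi(t+p)\big|\le1.$$

Hence $m(\phi(t+p)-\phi(t))\le m+2$, and (11) follows from $m\ge1/2$.

*Step 3: summation.* In each phase, start at $t=s^{-2}$ and apply (11) until $t>\delta-s^{-2}$. Throughout a step, $2\chi\le12/\rho$. By (5), the total number of steps is at most

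$$\frac{120u}{\log u}\sum_{\text{phases}}\int_0^\delta\log\frac{12}{\rho(t)}\,dt=O(u/s).$$

The initial vector has expected cost at most $u/s$. Direct steps at the ends of the phases add at most $4u\lceil\log s\rceil/s^2$. Consequently, $\operatorname{cost}(y)=O(u/s)$.

*Step 4: the remainder.* In an optimal representation of $y$, we have $|e_x|\le1+sk=O(u)$. A shortest signed binary expansion of $e_x$ uses no power twice. It also never contains both $2^i$ and $-2^{i-1}$, or both $-2^i$ and $2^{i-1}$. Its largest power is therefore at most $2|e_x|$.

Thus $e$ is a combination of the indicators of $O(\log u)$ sets of total size $\sum_x\omega(e_x)$. By general position, any set of at most $D$ samples is a slab [4]. So $y$ is a combination of at most $\operatorname{cost}(y)+O(\log u)=O(u/\log u)$ slabs. Each slab takes two Heaviside neurons. This proves Theorem 3. □

### 3.6. Comments and Extensions

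**Remark 1.** Theorems 1 and 3 also hold for several outputs, with $B$ equal to the total number of label bits per sample. The upper bounds treat each bit separately. Conversely, a linear combination of exact outputs is an exact scalar output with $B$ bits, so Theorem 2 applies.

**Remark 2.** Logistic neurons attain the bound of Theorem 1 with arbitrarily small error. It suffices to place the thresholds strictly between projected samples and multiply the codebook and biases by a large constant. Rounding the output then gives zero error.

**Remark 3.** In setting (a), the weights can be short. Scale $X$ so that its smallest distance is one. With probability at least $1-1/N$, all gaps in all $K$ projections exceed $N^{-4}$. Rounding the weights to multiples of $1/(DN^6)$ then preserves every order, and Definition 1 depends only on the orders. Hence $O(\log(ND))$ bits per hidden weight suffice with high probability. The positional weights of [1] grow exponentially with $D$, as do those in (1).

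**Remark 4.** Some assumption on the inputs is necessary. For $N$ equally spaced collinear points, the distance ratio is $N-1$. Alternating labels then require $N-1$ Heaviside neurons, whatever the weights.

**Remark 5.** A codebook that serves a whole grid, as in (b), must grow with the dimension. If $q^D>2(2NK)^K$, then for every codebook some $N$ binary labeled grid points require at least $\lfloor N/2\rfloor$ Heaviside neurons.

To prove this, sort the grid along each codeword, breaking ties arbitrarily. Cut each order into $2NK$ consecutive parts of size at most $q^D/(NK)$. Choose $\lfloor N/2\rfloor$ pairs of points successively. At each stage, at most half of the grid shares a part with an earlier pair in some order. More than $(2NK)^K$ points remain, so two of them share a part in every order. Take these two as the next pair and give them different labels. A neuron splits at most one part of its order, so it separates at most one pair.

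## 4. Results

Table 1 compares the bounds for binary labels. All entries are theoretical, and no numerical experiments are reported.

**Table 1.** Hidden neurons sufficient for all binary labelings. Entries marked $\Theta$ are also necessary for Heaviside neurons.

| Method | Inputs | Hidden weights | Neurons |
|---|---|---|---|
| [1] | finite precision | one fixed vector | $N-1$ |
| [13] | distinct | random, with random biases | $N$ |
| [4] | general position | trained | $\lceil N/D\rceil$ |
| Theorem 1(a) | distance ratio $\le N^{1-\gamma}$ | $K\le N$ random vectors | $\Theta(N/\log K)$ |
| Theorem 1(b) | grid, $N\ge qK^2$ | $K\ge D^2$ explicit vectors, $K$ prime | $\Theta(N/\log K)$ |
| Theorem 1(c) | random, $AD^6\le N^{1-\gamma}$ | $K\le N^D$ random vectors | $\Theta(N/\log K)$ |
| Theorem 3 | Gaussian, $D\ge2$, $N/D\to\infty$ | trained | $\Theta(N/(D\log(N/D)))$ |

## 5. Discussion

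The theorems show how much each group of parameters contributes. Consider Heaviside networks, binary labels and Gaussian inputs with $2\le D\le N^{1/8}$.

- If the hidden weights and biases are fixed, the outputs form a linear space of dimension at most $n+1$. Thus $N-1$ neurons are necessary.
- If the biases are trained, the best frozen weight matrix needs $\Theta(N/\log N)$ neurons. The upper bound uses $K=\lfloor N^{1/3}\rfloor$. The lower bound holds because a frozen matrix with at most $N$ rows is a codebook of size at most $N$.
- If the weights are also trained, $\Theta(N/(D\log N))$ neurons are necessary and sufficient.

The saving comes from the finite precision of the labels. Once $B$ is comparable to $\log K$, order $N$ neurons are again necessary, and the single vector of [1] is optimal up to a constant factor.

The results have several limitations. The constants are large and have not been optimized, so the improvement over $N-1$ is asymptotic. The running time is polynomial in $N$, $D$ and $B$ only when $K$ is, and no efficient algorithm is claimed for Theorem 3. For grids, a range of codebook sizes between Remark 5 and Theorem 1(b) remains open. Generalization is not considered.

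## 6. Conclusions

For the separated, grid and random inputs of Theorem 1, the least number of hidden neurons sharing $K$ weight vectors has order $NB/(B+\log K)$ over the stated ranges of $K$. This order is reached with exact outputs, for every labeling, by vectors chosen independently of the data. The same transport method shows that, on Gaussian inputs, a fully trained Heaviside SLFN attains the classical counting bound up to a constant factor.

## Appendix A

Let $\vartheta$ be the angle between two independent uniform directions in $\mathbb R^D$, $D\ge2$. The density of $\sin\vartheta$ is proportional to $r^{D-2}(1-r^2)^{-1/2}$ on $[0,1]$. Substituting $r=\eta r'$ gives

$$\Pr(\sin\vartheta<\eta)\le\eta^{D-1}\le\eta^{D/2},\qquad0<\eta\le1. \tag{A1}$$

**Proof of Lemma 1.** In each setting, order $j$ is first divided into at most $2N/s$ intervals, called cells. Each cell is then cut into runs of $s$ points and at most one shorter run. This gives $\mathcal P_j$, with at most $3N/s$ parts.

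Since $K\ge2^{16s}$, the terms with $j=j'$ contribute at most $2^s/K\le1/(2s^2)$ to the left side of (2). Let $\Gamma$ be the contribution of the terms with $j\ne j'$. In (a) and (c), assume that $N$ is large in terms of $\gamma$. By Markov's inequality, it is then enough to show that $s^2\,\mathbb E\Gamma=O_\gamma(N^{-\gamma/4})$.

**(a)** Scale $X$ so that its smallest distance is one. Put $R=4N^{1-\gamma}\sqrt{\ln N}$ and $h=Rs/N$. The cells are the level sets of $\lfloor w_j^{\mathrm T}x/h\rfloor$.

By the Gaussian tail bound, all $K$ projections have range at most $R$, except with probability at most $N^{-5}$. Each order then has at most $N/s+2\le2N/s$ cells.

For $j\ne j'$, condition on $w_j$. The part containing $x$ has fewer than $s$ other points $z$. For each of them, $\Pr(|w_{j'}^{\mathrm T}(z-x)|\le h)\le h$. Hence $\Pr(\Omega\ge1)\le sh$, and

$$s^2\,\mathbb E\Gamma\le s^32^sh=4s^42^sN^{-\gamma}\sqrt{\ln N}=O_\gamma(N^{-\gamma/4}),$$

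because $2^s\le N^{\gamma/16}$.

**(b)** Let $r_j(i)=j^{\,i-1}\bmod K$. Then

$$w_j^{\mathrm T}x=q^D\,r_j^{\mathrm T}x+\sum_iq^{i-1}x(i).$$

The last sum lies in $[0,q^D)$ and determines $x$. So the projection is injective, and the level sets of $r_j^{\mathrm T}x$ are $j$-intervals. Take these as the cells. Their number is at most $KqD\le N/\sqrt K\le N/s$.

For $z\ne x$, divide $z-x$ by the greatest common divisor of its entries. The resulting vector $d$ is nonzero modulo $K$. If $x$ and $z$ share a cell in order $j'$, then $j'$ is a root of $\sum_id(i)t^{i-1}$ modulo $K$. There are at most $D-1$ such roots.

For fixed $x$ and $j$, at most $sD$ indices $j'$ therefore have $\Omega\ge1$. The entire left side of (2) is at most

$$2^ssD/K\le2^ss/\sqrt K\le s2^{-7s}\le s^{-2}.$$

**(c)** A density supported in the unit disk cannot be everywhere below $1/\pi$. Thus $D\le(\pi N)^{1/6}$ and $N\ge2s$. Normalize the codewords to unit length, which preserves the orders. Put $h=2s/N$ and define the cells as in (a). There are at most $N/s+2\le2N/s$ of them in each order.

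Put $\eta=N^{-\gamma/2}$. Condition on one input $x$ and on two codewords whose angle satisfies $\sin\vartheta\ge\eta$. Every input counted by $\Omega$ projects into a fixed parallelogram of area $4h^2/\sin\vartheta$ in the plane of these codewords. By independence of the inputs,

$$\mathbb E\,s^{2\Omega}\le\Big(1+\frac{4Ah^2s^2}\eta\Big)^N\le\exp\Big(\frac{16As^4}{N\eta}\Big).$$

Since $s\le D\log N$, the exponent is at most $16s^{-2}N^{-\gamma/2}\log^6N$.

By (A1), the remaining angles have probability at most $N^{-\gamma D/4}$. For them, use the bound $2^s$ and note that $s^22^s\le4^s\le N^{\gamma D/8}$. Altogether,

$$s^2\,\mathbb E\Gamma\le32N^{-\gamma/2}\log^6N+N^{-\gamma D/8}=O_\gamma(N^{-\gamma/4}).\qquad\square$$

## Appendix B

**Proof of Lemma 3.** Fix $\chi$. For large $u$, we have $\chi p\le1$ and $pN\ge D\ge u^{1/8}$. The Chernoff bound gives

$$\mathbb E(1-m)\le e^{-pN/3}\le e^{-D/3}.$$

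Let $w,w'$ be independent uniform directions with angle $\vartheta$. Expanding (9) gives

$$V+m^2=\mathbb E_{w,w'}\Big[G(w)G(w')\prod_x\big(1+\chi\,\xi_x(w)\xi_x(w')\big)\Big]. \tag{A2}$$

All factors in the product are nonnegative. Put $\eta=u^{-1/10}$.

First let $\sin\vartheta<\eta$. A factor is at most $1+\chi$ if $x\in S_w$, and at most $1+\chi p^2\le e^p$ otherwise. When $G(w)=1$, the product is therefore at most

$$(1+\chi)^{2pN}e^{pN}\le(2\chi)^{3pN}=u^{D/40}.$$

By (A1), these angles contribute at most $u^{-D/40}$ to (A2).

Now let $\sin\vartheta\ge\eta$. Drop the indicators $G$ and average over $X$. Given $w^{\mathrm T}x$, the variable $w'^{\mathrm T}x$ is Gaussian with standard deviation $\sin\vartheta$. It lies in $[-h,h]$ with probability at most $p/\sin\vartheta$. Hence

$$\mathbb E\,\xi_x(w)\xi_x(w')\le p^2\Big(\frac1{\sin\vartheta}-1\Big)\le\frac{p^2\cos^2\vartheta}\eta.$$

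The mean of the product is thus at most $\exp(\kappa D\cos^2\vartheta)$, where

$$\kappa=u\chi p^2/\eta\le s^4u^{-9/10}.$$

The even moments of $\sqrt D\cos\vartheta$ do not exceed those of a standard Gaussian. For $\kappa\le1/4$, this gives

$$\mathbb E\exp(\kappa D\cos^2\vartheta)\le(1-2\kappa)^{-1/2}\le1+2\kappa.$$

Combining these bounds with $\mathbb Em^2\ge1-2e^{-D/3}$ and $N/D^2\le u^{7/8}$ yields

$$\frac N{D^2}\,\mathbb EV\le u^{7/8}\big(2s^4u^{-9/10}+u^{-D/40}+2e^{-D/3}\big)\le u^{-1/50}$$

for large $u$. Apply Markov's inequality to $V$ and to $1-m$. A union bound over the $O(\log s)$ values of $\chi$ completes the proof. □

## Appendix C

**Proof of Theorem 2.** Warren's theorem [22] states that $M\ge P$ real polynomials of degree at most $d$ in $P$ variables have at most $(4edM/P)^P$ sign patterns without zeros.

Since $N\ge2$, we have $n\ge1$. Assume that $3n\le N$, as otherwise the bound is immediate. A labeling reproduced with errors below $1/2$ is determined by the signs of the $2^BN$ nonzero numbers

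$$F(x)-k-\tfrac12,\qquad x\in X,\quad 0\le k<2^B. \tag{A3}$$

The *type* of a Heaviside or ReLU neuron consists of its codeword and the set of samples on which it is active. The type of a logistic neuron is its codeword. There are at most $K(N+1)$ types, and hence at most $(3eKN/n)^n$ multisets of $n$ types. Fix one such multiset.

For Heaviside and ReLU neurons, the numbers (A3) are affine functions of at most $2n+1$ parameters, namely $c_0$, the $c_i$ and the products $c_ib_i$.

For logistic neurons, suppose that the codeword $w_j$ is used $n_j$ times, and put $E=\exp(w_j^{\mathrm T}x)$. These neurons sum to $P_j(E)/Q_j(E)$. Here $Q_j$ is monic of degree $n_j$ and positive for $E>0$, while $P_j$ has degree at most $n_j$ and no constant term. Clearing the positive denominators turns (A3) into polynomials of degree at most $K+1$ in $2n+1$ coefficients.

In all cases, Warren's theorem with $P=3n$ gives

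$$2^{NB}\le\Big(\frac{3eKN}n\Big)^n\Big(\frac{4e(K+1)2^BN}{3n}\Big)^{3n}\le\Big(\frac{9K2^BN}n\Big)^{4n}.$$

With $r=N/n$, this reads $rB\le4(B+\log K)+4\log(9r)$. Since $4\log(9r)\le r/2+O(1)$, it follows that $rB=O(B+\log K)$. This is the first claim.

An unrestricted Heaviside neuron has at most $2\sum_{i\le D}\binom{N-1}i\le2(eN/D)^D$ possible active sets [24]. Take these sets as the types and repeat the argument with $K=2(eN/D)^D$. For $N\ge2D$, we have $\log K\le4D\log(N/D)$, which gives the second claim. □

## References

1. Kacur, J. Algebraic zero error training method for neural networks achieving least upper bounds on neurons and layers. *Computers* **2022**, *11*, 74.
2. Huang, S.-C.; Huang, Y.-F. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Trans. Neural Netw.* **1991**, *2*, 47–55.
3. Sontag, E.D. Feedforward nets for interpolation and classification. *J. Comput. Syst. Sci.* **1992**, *45*, 20–48.
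4. Baum, E.B. On the capabilities of multilayer perceptrons. *J. Complex.* **1988**, *4*, 193–215.
5. Bubeck, S.; Eldan, R.; Lee, Y.T.; Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
6. Madden, L.; Thrampoulidis, C. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.
7. Sontag, E.D. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Comput.* **1997**, *9*, 337–348.
8. Mitchison, G.J.; Durbin, R.M. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.* **1989**, *60*, 345–356.
9. Baum, E.B.; Haussler, D. What size net gives valid generalization? *Neural Comput.* **1989**, *1*, 151–160.
10. Sakurai, A. Tighter bounds of the VC-dimension of three-layer networks. In Proceedings of the World Congress on Neural Networks, 1993.
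11. Maass, W. Neural nets with superlinear VC-dimension. *Neural Comput.* **1994**, *6*, 877–884.
12. Monasson, R.; Zecchina, R. Weight space structure and internal representations: A direct approach to learning and generalization in multilayer neural networks. *Phys. Rev. Lett.* **1995**, *75*, 2432–2435.
13. Huang, G.-B.; Zhu, Q.-Y.; Siew, C.-K. Extreme learning machine: Theory and applications. *Neurocomputing* **2006**, *70*, 489–501.
14. Williams, E.; et al. Expressivity of neural networks with random weights and learned biases. In Proceedings of ICLR, 2025.
15. Li, J.; Reichman, D.; Williams, R.; Wu, T. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
16. Vershynin, R. Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938, 2020.
17. Rajput, S.; Sreenivasan, K.; Papailiopoulos, D.; Karbasi, A. An exponential improvement on the memorization capacity of deep threshold networks. In Proceedings of NeurIPS, 2021.
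18. Yang, X.; Yang, Y. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
19. Lupanov, O.B. A method of circuit synthesis. *Izv. VUZ Radiofiz.* **1958**, *1*, 120–140.
20. Achlioptas, D.; Coja-Oghlan, A. Algorithmic barriers from phase transitions. In Proceedings of FOCS, 2008.
21. Aubin, B.; Perkins, W.; Zdeborová, L. Storage capacity in symmetric binary perceptrons. *J. Phys. A* **2019**, *52*, 294003.
22. Warren, H.E. Lower bounds for approximation by nonlinear manifolds. *Trans. Am. Math. Soc.* **1968**, *133*, 167–178.
23. Bartlett, P.L.; Williamson, R.C. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Comput.* **1996**, *8*, 625–628.
24. Cover, T.M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **1965**, *EC-14*, 326–334.
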